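# Optimal Rates for Poisson Signal Reconstruction with a Convex Constraint: Acceleration Requires Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast the sum of a Poisson negative log-likelihood (NLL) and an arbitrary convex regularization term can be minimized using $k$ forward and back projections. Let $Y$ be the total count. No deterministic method can guarantee an objective error below $Y/(17(k+1))$, even for an $\ell_1$ analysis penalty with a nonnegativity constraint in dimension polynomial in $k$. Hence no deterministic choice of momentum, step size, scaling, or restart improves the worst-case rate of penalized expectation-maximization (EM) by more than a logarithm. Randomization restores acceleration. We develop a sketched Nesterov's proximal-gradient (SNPG) method whose error is $Y/k^2$ times a polylogarithmic factor, for every nonnegative sensing matrix, background, convex penalty, and convex constraint. This bound contains no Lipschitz constant, no lower bound on the background, and no distance to the solution. We also prove a matching lower bound for randomized methods.

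## I. Introduction

Photon-limited imaging systems record counts $y\in\mathbb N_0^N$ that are modeled as independent Poisson variables with mean $\Phi x+b$. Here $x\in\mathbb R_+^p$ is the signal, $\Phi\in\mathbb R_+^{N\times p}$ is the sensing matrix, and $b\in\mathbb R_+^N$ is the background, which may vanish. The signal is reconstructed by minimizing

$$
f(x)=\mathcal L(x)+r(x),\qquad 
\mathcal L(x)=\mathbf 1^T(\Phi x+b-y)+\sum_{i:\,y_i>0}y_i\ln\frac{y_i}{[\Phi x+b]_i},
\tag{1}
$$

where $r$ is closed and convex with domain in $\mathbb R_+^p$. The main example is

$$
r(x)=\mu\|\Psi^Tx\|_1+\mathbb I_C(x),
\tag{2}
$$

which combines sparsity in a dictionary $\Psi$ with the indicator of a closed convex set $C$. Total-variation penalties are also covered. In large problems, $\Phi$ is accessed through *projections*: forward projections $\Phi x$ and back projections $\Phi^Tv$.

Gu and Dogandžić [1] brought Nesterov's acceleration [2] to this problem with their projected Nesterov's proximal-gradient (PNPG) method, which outperformed the unaccelerated method of [3] in their experiments. Their $\mathcal O(k^{-2})$ bound assumes that $C\subseteq\operatorname{dom}\mathcal L$. Its constant is the squared distance to the solution divided by the smallest accepted step size, and can be arbitrarily large. Bregman methods avoid Lipschitz assumptions and converge as $\mathcal O(k^{-1})$ [4]. Their accelerated versions reach $k^{-2}$ when a gain observed during the run stays bounded [5]. Bregman methods cannot be accelerated on general relatively smooth problems [6], but the hard functions in that result are not Poisson likelihoods.

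The EM iteration [7], [8] has a different kind of guarantee. Without regularization, its error is at most about $Y\ln(p)/k$ for every $\Phi$, where $Y=\mathbf 1^Ty$; see [9]. Modrzyk, Bretin, and Maxim [10] recently proved an $\mathcal O(k^{-1})$ rate for its extension to general convex regularizers. This leaves the question behind [1]: *can (1) be minimized at the rate $k^{-2}$ with a constant as free of conditioning as that of EM?*

In this paper, we show that the answer is no for deterministic methods and yes for randomized ones. The worst-case error after $k$ projections is as follows, with both lower bounds attained in dimension polynomial in $k$.

| | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $Y/(17(k+1))$ (Theorem 2) | $\mathcal O(Y\ln(2p)/k)$ (EM, Lemma 1) |
| Randomized | $\Omega(Y/(k^2\ln k))$ (Theorem 3) | $\mathcal O(Y\ln^{11}(2Npk)/k^2)$ (Corollary 1) |

The obstruction comes from the shape of the NLL. It is quadratic when a mean is close to its count, but linear when the mean is much larger; we call such a row *overloaded*. A nonseparable $r$ can force a method through a long chain of overloads, which a deterministic method discovers one at a time. A random sketch of $\Phi$ exposes them in advance, and SNPG builds the sketch into its proximal metric.

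Matrix-vector complexity has been studied for matrix games [11], [12] and for packing and covering programs [13]. Those results concern bilinear problems over simplices. We borrow from [11], [13] the device of hiding rank-one terms that are orthogonal to past queries, and credit other tools where they are used.

We use the following notation. The symbols $\circ$, $/$, and $\preceq$ act elementwise on vectors, $(a)_+=\max(a,0)$, and $\lesssim$ hides an absolute constant. The Bregman divergence of $g$ is $D_g(x,z)=g(x)-g(z)-(x-z)^T\nabla g(z)$. The functions $\psi(s)=s-1-\ln s$ and $H(q)=\min(q^2,|q|)$ satisfy

$$
\psi(s)\ge\Big(\frac s2-1\Big)_+,\qquad 
\psi(s)\ge\frac{(s-1)^2}{2\max(s,1)},\qquad 
\psi(1+q)\le H(q)\ \text{ for } q\ge-\tfrac23 .
\tag{3}
$$

Section II specifies the model, Section III describes SNPG, and Section IV establishes its rate. Section V gives the lower bounds, and Section VI concludes.

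## II. Measurement and Computation Models

### A. Projection Model

An *instance* is a problem (1) in which $Y>0$, $f$ is finite somewhere, and $\mathbf 1^T\Phi x+r(x)$ has bounded sublevel sets. The last condition holds if $\operatorname{dom}r$ is bounded, or if $r$ is bounded below and $\Phi$ has no zero column.

A method knows $y$, $b$, and $r$. It learns about $\Phi$ only by projecting adaptively chosen real vectors. We count projections and treat all other computation, including convex subproblems involving $r$, as exact and free. One evaluation of $\mathcal L$ and $\nabla\mathcal L$ costs two projections.

### B. Normal Form

For the upper bounds, we simplify the instance in four steps:

1. Append $b$ to $\Phi$ as a column whose coefficient is constrained to equal one.
2. Absorb the linear term of $\mathcal L$ into $r$, and delete the rows with $y_i=0$.
3. Delete the coordinates that vanish on all of $\operatorname{dom}r$.
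4. Minimize out the coordinates whose remaining column is zero.

This requires only $\Phi^T\mathbf 1$ and $\Phi^Ty$. After division by $Y$, the objective is, up to a constant,

$$
F(x)=F_0(x)+R(x),\qquad F_0(x)=-\sum_i w_i\ln[Ax]_i,\qquad w=y/Y .
\tag{4}
$$

Here $w$ is a positive probability vector, and $A$ is nonnegative with no zero row or column. The function $R$ is closed and convex with bounded sublevel sets, so it grows at least linearly. Its domain lies in the orthant and contains a strictly positive vector.

We keep the symbols $N$ and $p$ for the dimensions, noting that $p$ has grown by at most one. Fix a minimizer $x^\star$ and set $\Delta(x)=F(x)-F(x^\star)$. The corresponding error in (1) is $Y\Delta(x)$.

## III. Reconstruction Algorithm

SNPG runs in stages of $T$ accelerated steps, where $T$ is even. Define

$$\Lambda=\lceil\log_2(NpT)\rceil .$$

### A. Initialization

With $\pi^{(-1)}=\mathbf 1/p$, the penalized EM iteration is

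$$
x^{(t)}=\arg\min_x\Big[R(x)-\sum_j\pi^{(t-1)}_j\ln x_j\Big],\qquad 
\pi^{(t)}=x^{(t)}\circ A^T\big(w/Ax^{(t)}\big),\qquad t\ge0 .
\tag{5}
$$

Each stage starts from a point that is nearly optimal and does not badly underestimate the optimal means.

**Definition 1.** A point $\bar x$ is an *$\varepsilon$-anchor* if

$$
\Delta(\bar x)\le\varepsilon\qquad\text{and}\qquad 
\sum_i w_i\Big(\frac{[Ax^\star]_i}{[A\bar x]_i}-12\Big)_+\le18\varepsilon .
\tag{6}
$$

**Lemma 1.** *The iterates (5) satisfy $\Delta(x^{(t)})\le(1+\ln 2p)/(t+1)$. For $K=\lceil1+\ln2p\rceil$, the average of $x^{(0)},\dots,x^{(K-1)}$ is a $1$-anchor.*

*Proof:* See Appendix A. ∎

The $1/t$ rate is known [8]–[10]. We include a proof because we need both the constant given by this starting point and the anchor property.

### B. Sketch and Proximal Metric

At the start of a stage with current point $\bar x$, compute $v=w/A\bar x$ and $g=A^Tv$. Replace $A$ by $\operatorname{diag}(v)A\operatorname{diag}(g)^{-1}$ and the variable $x$ by $g\circ x$. This preserves $\Delta$ and (6), and gives

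$$
A^T\mathbf 1=\mathbf 1,\qquad A\bar x=w .
\tag{7}
$$

In these coordinates $\|\bar x\|_1=1$. If $\bar x$ is a $1$-anchor, then $\|x^\star\|_1\le30$.

The sketch combines subsampling at geometric rates [14] with count-min hashing [15]. For each level $\ell=1,\dots,\Lambda$:

1. Form $S_\ell$ by keeping each row independently with probability $q_\ell=\min(1,2^{-\ell}T)$.
2. Assign the rows in $S_\ell$ independently and uniformly to $4T$ buckets, and back-project the indicator of each bucket. Estimate $A_{ij}$ by entry $j$ of the back projection of the bucket containing $i$.
3. Perform step 2 independently $3\Lambda$ times, and let $\tilde A_{ij}$ be the smallest estimate. Set

$$
[\hat A_\ell]_{ij}=2^{-\ell}\,1\{\tilde A_{ij}\ge2^{1-\ell}\},\qquad i\in S_\ell .
\tag{8}
$$

Let $\chi_\theta(s)=s\ln(s/\theta)-s+\theta$ for $s\ge\theta$, and $\chi_\theta(s)=0$ otherwise. With $\nu=1/(pT)$ and $\theta_i=12w_i+1/(NT)$, define

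$$
h=\lambda_1h_1+\lambda_2h_2,\qquad 
h_1(z)=\sum_j\chi_\nu(z_j+\nu),\qquad 
h_2(z)=\sum_{\ell}\frac1{q_\ell}\sum_{i\in S_\ell}\chi_{\theta_i}\big([\hat A_\ell z]_i\big).
\tag{9}
$$

The weights are $\lambda_1=\kappa\Lambda^4$ and $\lambda_2=\kappa T^{3/2}$, where $\kappa$ is an absolute constant fixed in Appendix C. The function $h$ is convex and continuously differentiable, with $h(0)=0$ and $\nabla h(0)=0$. The term $h_1$ is a shifted entropy. The term $h_2$ acts only on sampled rows that are overloaded, and it slows their motion.

### C. Accelerated Iteration and Restart

A stage searches over the midpoints $(\bar x+u)/2$, using

$$
\varphi(u)=2F_0\Big(\frac{\bar x+u}2\Big)=-2\sum_iw_i\ln\frac{w_i+[Au]_i}2 .
$$

This function is smooth on the whole orthant. Starting from $u^{(0)}=z^{(0)}=0$, with $\tau_t=2/(t+1)$, we apply Nesterov's acceleration in the form of Auslender and Teboulle [16], [17]:

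$$
\begin{aligned}
\hat u^{(t)}&=(1-\tau_t)u^{(t-1)}+\tau_tz^{(t-1)},\\
z^{(t)}&=\arg\min_{\|z\|_1\le30}\ t\big[z^T\nabla\varphi(\hat u^{(t)})+R(z)\big]+D_h(z,z^{(t-1)}),\\
u^{(t)}&=(1-\tau_t)u^{(t-1)}+\tau_tz^{(t)} .
\end{aligned}
\tag{10}
$$

Each step uses two projections. Its convex subproblem involves only $R$ and the stored sketch.

> **Algorithm 1: SNPG**
>
> 1. Let $\bar x$ be the average in Lemma 1.
> 2. Repeat $5\Lambda$ times:
>    - rescale to obtain (7), and draw a new sketch (8);
>    - run (10) for $t=1,\dots,T$;
>    - set $\bar x\leftarrow\frac12\bar x+\frac1T\sum_{t>T/2}u^{(t)}$.
> 3. Return $\bar x$ in the original coordinates.

## IV. Convergence Analysis

Throughout, $c_0$ is a sufficiently large absolute constant.

**Theorem 1 (Convergence of the Objective Function).** *Let $T\ge c_0\Lambda^6$. On every instance, Algorithm 1 uses $\mathcal O(\Lambda^3T)$ projections and, with probability at least $3/4$, returns $\bar x$ with*

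$$
f(\bar x)-\min f\le c_0\,Y\,\frac{\Lambda^5}{T^2}.
$$

The proof rests on two lemmas. The first says that the sketch is small at the solution and detects the overloads of *every* sequence of moves. This uniformity is needed because the iterates depend on the sketch.

**Lemma 2.** *Let $T\ge c_0\Lambda^6$, let (7) hold, and let $\bar x$ be an $\varepsilon$-anchor with $\varepsilon\le1$. With probability at least $1-1/(20\Lambda)$, both of the following hold.*

*(a) $h_2(x^\star)\lesssim\Lambda^3\varepsilon$.*

*(b) Take any $d^{(1)},\dots,d^{(T)}\in\mathbb R_+^p$ with $M=\sum_t\|d^{(t)}\|_1\le60T$. Set $\beta_i=\max_t[Ad^{(t)}]_i$ and $\hat\beta_{\ell i}=\max_t[\hat A_\ell d^{(t)}]_i$. Then*

$$
\sum_{i:\ \beta_i>3072\Lambda w_i}\beta_i\ \lesssim\ 
\sum_\ell\frac1{q_\ell}\sum_{i\in S_\ell:\ \hat\beta_{\ell i}>8\theta_i}\hat\beta_{\ell i}\ +\ \frac{\Lambda^4(1+M)}T .
\tag{11}
$$

*Proof:* See Appendix B. ∎

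**Lemma 3.** *In the setting of Lemma 2, suppose that (a) and (b) hold and that $\varepsilon\ge c_0\Lambda^5/T^2$. Then the stage returns a $(3\varepsilon/4)$-anchor.*

*Proof:* We outline the argument; see Appendix C for details. The usual analysis of (10) requires a majorization condition at every step, and that condition can fail here. We bound the sum of its violations instead.

Small relative changes of $z^{(t)}$ are paid for by $h_1$, together with a convexity term that is usually discarded. For large changes, an overloaded row contributes only $\mathcal O(T)$ times its peak load over the whole stage, because earlier loads flatten the logarithm. Lemma 2 transfers these peak loads to the sketch, where $h_2$ controls them. A second term that is usually discarded yields the second anchor condition in (6). ∎

*Proof of Theorem 1:* Let $\varepsilon_m=\max\{(3/4)^m,\,c_0\Lambda^5/T^2\}$, so that $\varepsilon_0=1$. Lemma 1 provides an $\varepsilon_0$-anchor. By Lemmas 2 and 3, a stage turns an $\varepsilon_m$-anchor into an $\varepsilon_{m+1}$-anchor, except with conditional probability at most $1/(20\Lambda)$. All $5\Lambda$ stages therefore succeed with probability at least $3/4$, and $(3/4)^{5\Lambda}\le4^{-\Lambda}\le T^{-2}$. Each stage uses $2+12\Lambda^2T+2T$ projections, and the initialization uses $\mathcal O(\Lambda)$. ∎

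**Corollary 1.** *For every $k\ge2$, there is a randomized method that uses at most $k$ projections and, on every instance, attains with probability at least $3/4$*

$$
f(\bar x)-\min f\lesssim Y\,\frac{\ln^{11}(2Npk)}{k^2}.
$$

*Proof:* If $k$ exceeds a large multiple of $\ln^9(2Npk)$, apply Theorem 1 with $T$ of order $k/\ln^3(2Npk)$. Otherwise, the bound follows from Lemma 1. ∎

Keeping the best of $m$ independent runs reduces the failure probability to $4^{-m}$.

## V. Worst-Case Examples

We now strengthen the oracle: a *query* is a pair $(x,v)$, and its answer is $(\Phi x,\Phi^Tv)$. Auxiliary symbols are local to each construction.

### A. Deterministic Methods

**Theorem 2.** *For every $k\ge1$, there are dimensions $N\le p=\mathcal O(k^7)$ and a penalty (2), with $C=\mathbb R_+^p$ and entries of $\Psi$ in $\{0,\pm1\}$, such that the following holds for $y=\mathbf 1$ and $b=0$. For every deterministic method that makes $k$ queries, there is a positive matrix $\Phi$ on which its output $\hat x$ satisfies*

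$$
f(\hat x)-\min f>\frac{Y}{17(k+1)} .
$$

*Proof:* We construct a resisting oracle [18]. Set $T=k+1$, $d=200T^2$, and $n=Td$.

*The problem.* Consider a directed graph with a single node $j_0$ in layer $0$, with $n$ nodes in each of the layers $1,\dots,T$, and with all edges from each layer to the next. The signal $x=(x_1,\dots,x_T)$ is indexed by edges, and $x_t$ holds the edges entering layer $t$. Thus $p\le Tn^2$. Let $\Psi^Tx$ list inflow minus outflow at the nodes of layers $1,\dots,T-1$, and let $\mu=d$. The matrix $\Phi$ is block diagonal, with $d$ rows in each block:

$$
\Phi_t=\mathbf 1\mathbf 1^T+a_tg_t^T,\qquad t=1,\dots,T .
$$

Hence $Y=N=dT$. Let $\mathcal X_t$ and $\mathcal V_t$ be the spans of the block-$t$ parts of the first $t-1$ forward and back query vectors.

*A hidden path.* Upon receiving query $t\le k$, choose a node $j_t$ in layer $t$ whose outgoing edges carry at most a fraction $1/d$ of the $\ell_1$ norm of every vector in $\mathcal X_{t+1}$.

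To see that such a node exists, take an Auerbach basis of $(\mathcal X_{t+1},\|\cdot\|_1)$. This is a basis of unit vectors whose coordinate functionals have norm one, and every finite-dimensional normed space has one. The basis vectors have total $\ell_1$ mass at most $k$. The outgoing edges of some node carry at most $k/n\le1/d$ of this mass, and that node works.

After the method outputs $\hat x$, let $j_T$ be a node of layer $T$ with the smallest inflow under $\hat x$.

*The blocks.* We fix $\Phi_t$ as soon as $j_t$ is chosen. Let $J_t$ be the set of edges leaving $j_{t-1}$ other than $(j_{t-1},j_t)$. The functional $x\mapsto\mathbf 1_{J_t}^Tx$ has norm at most $1/d$ on $(\mathcal X_t,\|\cdot\|_1)$; for $t=1$ this holds because $\mathcal X_1=\{0\}$. The Hahn–Banach theorem gives $g_t$ with

$$
g_t\perp\mathcal X_t,\qquad\|g_t-\mathbf 1_{J_t}\|_\infty\le1/d .
$$

By Carathéodory's theorem, there is $\rho_t\in\mathbb R_+^d$, with support $I_t$ of size at most $T$, such that $\rho_t-\mathbf 1$ is orthogonal to $\mathbf 1$ and to $\mathcal V_t$. Set $a_t=(\rho_t-\mathbf 1)/2$. Its entries lie in $[-1/2,d/2]$, so all entries of $\Phi_t$ are at least $1/4$. Also, $\|a_t\|_2\le d/2$.

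Answer query $t$ using $\Phi_s$ for $s\le t$ and $\mathbf 1\mathbf 1^T$ for $s>t$. By the orthogonality relations, these answers agree with the final matrix $\Phi$, whose diagonal blocks are positive. This is the sense in which $\Phi$ is positive.

*The minimum.* The unit flow along $j_0,\dots,j_T$ has zero penalty and satisfies $|g_t^Tx_t|\le1/d$. By (3),

$$\min f\le\sum_t\|a_t\|_2^2/d^2\le T/4 .$$

*The output.* Suppose that $f(\hat x)\le d/16$. Then $\hat x\succeq0$ and $\|\Psi^T\hat x\|_1\le1/16$. The entries of $\Phi_t\hat x_t$ have average $m_t=\mathbf 1^T\hat x_t$. Jensen's inequality gives $\psi(m_t)\le1/16$, so $m_t\in[1/2,2]$.

Let $\lambda_t=\mathbf 1_{J_t}^T\hat x_t$ be the flow that leaves the hidden path at step $t$. Summing the flow balances along the path gives

$$
\sum_t\lambda_t\ge m_1-\hat x_T(j_{T-1},j_T)-\frac1{16}\ge\frac12-\frac2n-\frac1{16}\ge0.43 .
$$

This flow overloads the rows $I_t$. Indeed, $g_t^T\hat x_t\ge\lambda_t-2/d$ and $\sum_{i\in I_t}[a_t]_i=(d-|I_t|)/2$, so

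$$
\sum_{i\in I_t}[\Phi_t\hat x_t]_i\ge\frac{d-T}2\lambda_t-1 .
$$

The first inequality in (3) now yields $\mathcal L(\hat x)\ge0.43(d-T)/4-2T^2>d/16$, a contradiction. Therefore

$$f(\hat x)-\min f>d/16-T/4\ge d/17=Y/(17T).\qquad∎$$

### B. Relationship with PNPG

The same proof applies when $r$ is the indicator of the polytope of unit flows. All means are then at least $1/4$ on $C$. Thus $C\subseteq\operatorname{dom}\mathcal L$ and $\nabla\mathcal L$ is Lipschitz on $C$, so the failure of acceleration is not caused by the singularity of the logarithm.

Theorem 2 does not contradict the bound in [1], but it shows that a large constant is unavoidable. Any deterministic guarantee of the form $\mathcal O(Yp^a/k^2)$ must have $a\ge1/7$. This applies to adaptive step sizes, restarts, variable metrics, and primal-dual splittings alike.

### C. Randomized Methods

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $k\ge2$ and every randomized method that makes $k$ queries, there is an instance, with $N,p\le k^{\mathcal O(1)}$ and $r$ the indicator of a polytope, on which*

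$$
f(\hat x)-\min f\ge\frac{c\,Y}{k^2\ln k}
$$

*with probability at least $0.9$.*

*Proof:* We outline the construction; see Appendix D for details. The matrix has $k+1$ Gaussian blocks. One column of each block is a noisy codeword, whose label gives the location of the special column in the next block. The constraint set ties the codeword used in one block to the column selected in the next. Each query can advance only one block along this chain. The unfinished chain then costs order $k^{-2}$, as in the classical worst-case quadratic. ∎

## VI. Conclusion

For Poisson reconstruction with general convex regularization, the optimal error after $k$ projections is $Y/k$ for deterministic methods and $Y/k^2$ for randomized methods, up to logarithmic factors. The acceleration sought in [1] is therefore available without conditioning assumptions, but only through randomization.

These results count projections. The subproblems of SNPG are more expensive than Euclidean proximal mappings, and we have not optimized the constants or logarithms, so we make no claim about running time. Theorem 2 also leaves room for deterministic acceleration with particular penalties, such as total variation on a grid.

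## Appendix A: Proof of Lemma 1

Each $\pi^{(t)}$ is a positive probability vector, and the minimizers in (5) exist and are positive. Optimality gives $\pi^{(t)}/x^{(t+1)}\in\partial R(x^{(t+1)})$, that is,

$$
R(x)-R(x^{(t+1)})\ge\sum_j\pi_j^{(t)}\frac{x_j}{x_j^{(t+1)}}-1,\qquad t\ge-1 .
\tag{A1}
$$

For any $K\ge1$, apply (A1) with $(t,x)=(K-1,x^{(0)})$ and with $(t,x)=(-1,x^{(K)})$. This gives

$$
|R(x^{(K)})-R(x^{(0)})|\le1,\qquad x^{(K)}\preceq2p\,x^{(0)} .
\tag{A2}
$$

Let $P_{ij}=A_{ij}x_j^\star/[Ax^\star]_i$, so that the rows of $P$ sum to one. Define

$$
\vartheta_{ti}=\ln\frac{[Ax^\star]_i}{[Ax^{(t)}]_i}+\sum_jP_{ij}\ln\frac{x_j^{(t)}}{x_j^{(t+1)}} .
$$

Take $x=x^\star$ in (A1) and apply Jensen's inequality in each row:

$$
R(x^\star)-R(x^{(t+1)})\ge\sum_iw_i\big(e^{\vartheta_{ti}}-1\big)=\sum_iw_i\big[\vartheta_{ti}+\psi(e^{\vartheta_{ti}})\big].
$$

The first term of $\vartheta_{ti}$ averages over $i$ to $F_0(x^{(t)})-F_0(x^\star)$, and the second telescopes in $t$. Summing over $0\le t<K$ and using (A2),

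$$
\sum_{t<K}\Big[\Delta(x^{(t)})+\sum_iw_i\psi(e^{\vartheta_{ti}})\Big]\le1+\ln2p .
\tag{A3}
$$

Jensen's inequality also gives $F_0(x)-F_0(x^{(t)})\le-\sum_j\pi_j^{(t)}\ln(x_j/x_j^{(t)})$. Hence $\Delta(x^{(t)})$ is nonincreasing, and the rate follows.

Now let $K=\lceil1+\ln2p\rceil$, and let $\bar x$ and $\bar\vartheta_i$ be the averages over $t<K$. By (A3), $\Delta(\bar x)\le1$. By (A3), (3), and convexity, $\sum_iw_ie^{\bar\vartheta_i}\le4$. Concavity of the logarithm and (A2) give $\bar\vartheta_i\ge\ln([Ax^\star]_i/[A\bar x]_i)-1$. Therefore $\sum_iw_i[Ax^\star]_i/[A\bar x]_i\le4e<18$. ∎

## Appendix B: Proof of Lemma 2

### B-I. Accuracy of the Sketch

Fix $\ell$ and $j$. The sum $\sum_{i\in S_\ell}\min(1,2^\ell A_{ij})$ has mean at most $T$ by (7). By Chernoff's bound, it is at most $2T$ except with probability $e^{-T/3}$.

Condition on such an $S_\ell$ and fix $i\in S_\ell$. The other rows in the bucket of $i$ contribute at most $1/2$ to this sum in expectation. With probability at least $1/2$ they contribute less than one, and the estimate then lies in $[A_{ij},A_{ij}+2^{-\ell})$. No estimate is below $A_{ij}$. Thus, except with probability $p\Lambda e^{-T/3}+Np\Lambda8^{-\Lambda}$,

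$$
2^{-\ell}1\{A_{ij}\ge2^{1-\ell}\}\le[\hat A_\ell]_{ij}\le A_{ij}\qquad\text{for all }\ell,\ i\in S_\ell,\ j .
\tag{B1}
$$

Under (B1),

$$h_2(x^\star)\le\sum_\ell q_\ell^{-1}\sum_{i\in S_\ell}\chi_{\theta_i}([Ax^\star]_i).$$

For $s\ge\theta$, we have $\chi_\theta(s)\le(s-\theta)\ln(s/\theta)$. By (6), the right-hand side therefore has mean at most $18\varepsilon\Lambda\ln(30NT)$. Markov's inequality proves (a), with an additional failure probability of $1/(40\Lambda)$.

### B-II. Uniform Detection at One Level

Fix $\ell$. For a sequence $(d^{(t)})$, define

$$
n_i=\max_t\sum_{j:\ A_{ij}\ge2^{1-\ell}}d_j^{(t)},\qquad\beta_{\ell i}=2^{-\ell}n_i .
$$

Let $\gamma$ range over the $\mathcal O(\Lambda)$ powers of two in $[1/(NT),60T]$, and set

$$
E_\gamma=\{i:2^{\ell+4}\theta_i<\gamma\},\qquad 
I_\gamma=\{i\in E_\gamma:n_i\ge\gamma\},\qquad 
I'_\gamma=\{i\in E_\gamma:n_i\ge\gamma/2\}.
$$

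We claim that, with high probability, all $\ell$, all $\gamma$, and all sequences satisfy

$$
q_\ell|I_\gamma|\lesssim|I'_\gamma\cap S_\ell|+\Lambda^2M/\gamma .
\tag{B2}
$$

We may assume $\gamma\le M$, since otherwise $I_\gamma$ is empty.

We use Maurey's empirical method, as in [19]. Draw $m=\lceil40\Lambda M/\gamma\rceil$ independent pairs $(t,j)$ with probabilities $d_j^{(t)}/M$. Let $X_{it}$ count the draws at time $t$ for which $A_{ij}\ge2^{1-\ell}$, and set $\eta=m\gamma/M\ge40\Lambda$. A count with mean at least $\eta$ falls below $3\eta/4$ with probability at most $e^{-\eta/32}$. A count with mean below $\eta/2$ reaches $3\eta/4$ with probability at most $e^{-\eta/24}$. Since $NTe^{-\eta/32}<1$, some outcome makes the set

$$
I=\{i\in E_\gamma:\max_tX_{it}\ge\lceil3\eta/4\rceil\}
$$

satisfy $I_\gamma\subseteq I\subseteq I'_\gamma$.

For given $\ell,\gamma,m$, this set is determined by the draws and an integer threshold in $[1,m]$. It therefore belongs to a family of at most $m(pT)^m\le e^{2m\Lambda}$ sets, and the family does not depend on $S_\ell$. For each fixed set $I$, we have $\mathrm E\,e^{-|I\cap S_\ell|}\le e^{-q_\ell|I|/2}$. Consequently,

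$$
\Pr\big(|I\cap S_\ell|<q_\ell|I|/2-5m\Lambda\big)\le e^{-5m\Lambda}.
$$

A union bound over the families and over $\ell,\gamma,m$ proves (B2), with failure probability $\mathcal O(\Lambda^2e^{-3\Lambda})$. For large $c_0$, all the failure probabilities sum to at most $1/(20\Lambda)$.

If $\beta_{\ell i}>32\theta_i$, then $i\in I_\gamma$ for the $\gamma$ with $\gamma\le n_i<2\gamma$. If $i\in I'_\gamma$, then $\beta_{\ell i}>8\theta_i$, and the values of $\gamma$ for which $i\in I'_\gamma$ sum to at most $4n_i$. Multiply (B2) by $2^{-\ell}\gamma/q_\ell$ and sum over $\gamma$ to get

$$
\sum_{i:\ \beta_{\ell i}>32\theta_i}\beta_{\ell i}\lesssim\frac1{q_\ell}\sum_{i\in S_\ell:\ \beta_{\ell i}>8\theta_i}\beta_{\ell i}+\frac{\Lambda^3M}T .
\tag{B3}
$$

Here we used $2^{-\ell}/q_\ell=1/T$ when $q_\ell<1$. When $q_\ell=1$, (B3) is trivial.

### B-III. Combining the Levels

Every entry satisfies $A_{ij}\le4\sum_\ell2^{-\ell}1\{A_{ij}\ge2^{1-\ell}\}+2/(NT)$. Hence

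$$
\beta_i\le1536\Lambda w_i+\frac{128\Lambda+2M}{NT}+4\sum_{\ell:\ \beta_{\ell i}>32\theta_i}\beta_{\ell i}.
$$

On the rows with $\beta_i>3072\Lambda w_i$, the first term is at most $\beta_i/2$. Sum over these rows, apply (B3), and use $\beta_{\ell i}\le\hat\beta_{\ell i}$ from (B1). This proves (11). ∎

## Appendix C: Proof of Lemma 3

The constants hidden by $\lesssim$ in this appendix do not depend on $\kappa$ or $c_0$.

### C-I. Potential Inequality

Let $G=\varphi+R$ and $\Gamma_t=t(t+1)/2$. Convexity gives $2F((\bar x+u)/2)\le G(u)+R(\bar x)$ and $G(x^\star)+R(\bar x)\le F(\bar x)+F(x^\star)$. Therefore

$$
0\le2\Delta\Big(\frac{\bar x+u}2\Big)\le G(u)-G(x^\star)+\varepsilon .
\tag{C1}
$$

From (10), $\Gamma_tu^{(t)}=\sum_{s\le t}sz^{(s)}$ and $\Gamma_t\hat u^{(t)}=\Gamma_{t-1}u^{(t-1)}+tz^{(t-1)}$. Since $z^{(0)}=0$, it follows that

$$
\hat u^{(t)}\preceq3u^{(t)} .
\tag{C2}
$$

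Let $l_t$ be the linearization of $\varphi$ at $\hat u^{(t)}$. Then

$$
\Gamma_t\varphi(u^{(t)})=\Gamma_{t-1}\varphi(u^{(t-1)})+t\,l_t(z^{(t)})+e_t,
$$

where

$$
e_t=\Gamma_tD_\varphi(u^{(t)},\hat u^{(t)})-\Gamma_{t-1}D_\varphi(u^{(t-1)},\hat u^{(t)}).
$$

Because $\|x^\star\|_1\le30$, optimality of $z^{(t)}$ gives the three-point inequality

$$
t(l_t+R)(z^{(t)})+D_h(z^{(t)},z^{(t-1)})+D_h(x^\star,z^{(t)})\le t(l_t+R)(x^\star)+D_h(x^\star,z^{(t-1)}).
$$

Sum these relations, use convexity of $R$, and set $\mathcal E=\sum_{t\le T}(e_t)_+$. For $1\le t\le T$, we obtain

$$
\Gamma_t\big[G(u^{(t)})-G(x^\star)\big]+D_h(x^\star,z^{(t)})+\sum_{s\le t}\big[D_h(z^{(s)},z^{(s-1)})+sD_\varphi(x^\star,\hat u^{(s)})\big]\le h(x^\star)+\mathcal E .
\tag{C3}
$$

By (C1), the first term is at least $-\Gamma_T\varepsilon$. Hence

$$
\Xi:=h(x^\star)+\max_tD_h(x^\star,z^{(t)})+\sum_tD_h(z^{(t)},z^{(t-1)})\le3h(x^\star)+2\mathcal E+2\Gamma_T\varepsilon .
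\tag{C4}
$$

### C-II. Cumulative Majorization Error

We show that

$$
\mathcal E\lesssim\Lambda^4\Big(1+\frac\Xi{\lambda_1}\Big)+T^{3/2}\frac\Xi{\lambda_2}.
\tag{C5}
$$

Let $Q_\theta(s)=(\sqrt s-\sqrt\theta)_+$. Replacing both arguments of $D_{\chi_\theta}$ by their maxima with $\theta$ does not increase it. Together with $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$, this gives

$$
D_{\chi_\theta}(s',s)\ge\big(Q_\theta(s')-Q_\theta(s)\big)^2 .
\tag{C6}
$$

*a) Splitting a step.* Let $\delta=z^{(t)}-z^{(t-1)}$. Call coordinate $j$ *slow* at step $t$ if $z_j^{(t-1)}\ge\nu$ and $|\delta_j|\le z_j^{(t-1)}/8$. Let $\delta^{\rm s}$ be the slow part of $\delta$, and set $d^{(t)}=|\delta-\delta^{\rm s}|$.

By (C6), the $j$th term $D_j$ of $D_{h_1}(z^{(t)},z^{(t-1)})$ satisfies

$$D_j\ge\frac{\delta_j^2}{2(z_j^{(t)}+z_j^{(t-1)}+2\nu)}.$$

Thus $\delta_j^2/z_j^{(t-1)}\le9D_j$ for slow coordinates, and $|\delta_j|\le38D_j+\nu$ for the others. Consequently,

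$$
\sum_t\sum_{j\text{ slow}}\frac{\delta_j^2}{z_j^{(t-1)}}\le\frac{9\Xi}{\lambda_1},\qquad 
M:=\sum_t\|d^{(t)}\|_1\le\frac{38\Xi}{\lambda_1}+1 .
\tag{C7}
$$

The norm constraint in (10) also gives $M\le60T$.

Fix a row $i$. Write $\zeta_t=[Az^{(t)}]_i$, $b_t=[Ad^{(t)}]_i$, and $\sigma_t=w_i+[A\hat u^{(t)}]_i$. This row contributes $2w_i\psi((w_i+[Au]_i)/\sigma_t)$ to $D_\varphi(u,\hat u^{(t)})$. For $u=u^{(t)}$, the argument of $\psi$ is at least $1/3$ by (C2). Using (3) and $H(q+q')\le2H(q)+2H(q')$, the contribution of the row to $e_t$ is at most

$$
\underbrace{4w_i\Gamma_t\Big(\frac{\tau_t[A\delta^{\rm s}]_i}{\sigma_t}\Big)^2-2w_i\Gamma_{t-1}\,\psi\Big(1+\frac{\tau_t([Au^{(t-1)}]_i-\zeta_{t-1})}{\sigma_t}\Big)}_{U_{ti}}
+\underbrace{4w_i\Gamma_tH\Big(\frac{\tau_tb_t}{\sigma_t}\Big)}_{V_{ti}} .
$$

*b) Slow coordinates.* Suppose first that $\zeta_{t-1}\ge6\sigma_t$. Then $t\ge2$, so $\Gamma_{t-1}\ge\Gamma_t/3$ and $[Au^{(t-1)}]_i\le3\sigma_t\le\zeta_{t-1}/2$. Also, $|[A\delta^{\rm s}]_i|\le\zeta_{t-1}/8$. By (3),

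$$
U_{ti}\le w_i\Gamma_t\Big(\frac{\tau_t\zeta_{t-1}}{\sigma_t}\Big)^2\Big(\frac1{16}-\frac1{12}\Big)\le0 .
$$

If instead $\zeta_{t-1}<6\sigma_t$, use the Cauchy–Schwarz inequality, $w_i\le\sigma_t$, and $\Gamma_t\tau_t^2\le2$ to get

$$U_{ti}\le48\sum_{j\text{ slow}}A_{ij}\,\delta_j^2/z_j^{(t-1)}.$$

By (7) and (C7), $\sum_{t,i}(U_{ti})_+\lesssim\Xi/\lambda_1$.

*c) Other coordinates.* Let $\beta_i=\max_tb_t$. If $\beta_i\le3072\Lambda w_i$, then $V_{ti}\le8b_t^2/w_i\lesssim\Lambda b_t$. These rows contribute $\mathcal O(\Lambda M)$ in total.

For the remaining rows, we claim that

$$
\sum_tV_{ti}\le216\,T\beta_i .
\tag{C8}
$$

Set $B_t=\sum_{s\le t}sb_s$ and $k_t(B)=\Gamma_tw_i/(\Gamma_tw_i+B)$. Since $b_s\le\zeta_s+\zeta_{s-1}$, we have $B_{t-1}\le3\sum_{s<t}s\zeta_s$. Thus $\Gamma_t\sigma_t\ge(\Gamma_tw_i+B_{t-1})/3$. The inequality $H(3q)\le18q^2/(1+q)$ for $q\ge0$ now gives

$$
V_{ti}\le72\,\beta_i\,t\,\big[k_t(B_{t-1})-k_t(B_t)\big].
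$$

Because $k_t\le1$ and $k_{t+1}\le(1+2/t)k_t$, summation by parts yields

$$
\sum_tt\big[k_t(B_{t-1})-k_t(B_t)\big]\le1+\sum_{t<T}\big[(t+1)k_{t+1}(B_t)-t\,k_t(B_t)\big]\le3T .
$$

This proves (C8). Combining these bounds with Lemma 2(b) and (C7),

$$
\mathcal E\lesssim\Lambda^4(1+\Xi/\lambda_1)+T\,W,
\tag{C9}
$$

where $W$ is the double sum on the right-hand side of (11).

*d) Peak loads in the sketch.* Let $Q(z)$ be the vector with entries $q_\ell^{-1/2}Q_{\theta_i}([\hat A_\ell z]_i)$, indexed by $\ell$ and $i\in S_\ell$. By (C6), $\|Q(z')-Q(z)\|_2^2\le D_{h_2}(z',z)$. Comparing each iterate with $x^\star$, and using $Q(0)=0$, gives

$$
\max_t\|Q(z^{(t)})\|_2\le2\sqrt{\Xi/\lambda_2},\qquad 
\sum_t\|Q(z^{(t)})-Q(z^{(t-1)})\|_2\le\sqrt{T\Xi/\lambda_2}.
$$

We have $\hat\beta_{\ell i}\le2\max_t[\hat A_\ell z^{(t)}]_i$. If $\hat\beta_{\ell i}>8\theta_i$, this maximum exceeds $4\theta_i$, and so $\hat\beta_{\ell i}/q_\ell\le8\max_t[Q(z^{(t)})]_{\ell i}^2$. Bound each maximum by the total variation of its sequence:

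$$
W\le8\sum_t\|Q(z^{(t)})-Q(z^{(t-1)})\|_2\,\|Q(z^{(t)})+Q(z^{(t-1)})\|_2\le32\sqrt T\,\Xi/\lambda_2 .
$$

Substituting into (C9) proves (C5).

### C-III. The New Anchor

Let $c_1$ be the constant in (C5), and fix $\kappa=200c_1$. Then $\mathcal E\le\Xi/100+c_1\Lambda^4$. With (C4), this gives

$$
h(x^\star)+\mathcal E\le2h(x^\star)+2c_1\Lambda^4+\Gamma_T\varepsilon/49 .
$$

Since $h_1(x^\star)\le30\ln(1+30pT)$, Lemma 2(a) yields $h(x^\star)\lesssim\kappa(\Lambda^5+T^{3/2}\Lambda^3\varepsilon)$. Our assumptions give $\Lambda^5\le T^2\varepsilon/c_0$ and $T^{3/2}\Lambda^3\le T^2/\sqrt{c_0}$. For large $c_0$, therefore,

$$
h(x^\star)+\mathcal E\le\Gamma_T\varepsilon/8 .
\tag{C10}
$$

Let $\bar u=\frac2T\sum_{t>T/2}u^{(t)}$, so that the new point is $\bar x^+=(\bar x+\bar u)/2$. For $t>T/2$, we have $\Gamma_t\ge\Gamma_T/4$. Thus (C3) and (C10) give $G(\bar u)-G(x^\star)\le\varepsilon/2$, and (C1) gives $\Delta(\bar x^+)\le3\varepsilon/4$.

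The same three relations show that $\sum_ttD_\varphi(x^\star,\hat u^{(t)})\le9\Gamma_T\varepsilon/8$. The average of $D_\varphi(x^\star,\hat u^{(t)})$ over $t>T/2$ is therefore at most $9\varepsilon/4$. By (3) and (C2),

$$
D_\varphi(x^\star,\hat u^{(t)})\ge\sum_iw_i\Big(\frac{[Ax^\star]_i}{3(w_i+[Au^{(t)}]_i)}-2\Big)_+ .
$$

The right-hand side is convex in $u^{(t)}$. Average over $t>T/2$, use $w+A\bar u=2A\bar x^+$, and multiply by six:

$$
\sum_iw_i\Big(\frac{[Ax^\star]_i}{[A\bar x^+]_i}-12\Big)_+\le\frac{27\varepsilon}2=18\cdot\frac{3\varepsilon}4 .\qquad∎
$$

## Appendix D: Proof of Theorem 3

A method may ignore answers, so we may assume that $k$ exceeds any fixed constant; $o(1)$ refers to $k\to\infty$. Set

$$
T=k+1,\quad\delta=\frac1{100T},\quad\alpha=\sqrt{1-\delta^2},\quad B=\frac{3k}\delta,\quad M=\lceil e^{3B}\rceil,
$$

$$
d=T^5,\quad\lambda_0=\frac{\delta^4}{(3kd)^2},\quad n=\Big\lceil\frac k{\delta\lambda_0}\Big\rceil,\quad\sigma=\frac1{2\sqrt{\ln(ndT)}} .
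$$

Let $K_\rho(g,c)$ be the density of $\mathcal N(\rho c,(1-\rho^2)I)$ relative to $\mathcal N(0,I)$, evaluated at $g$. In dimension $m$,

$$
\ln K_\rho(g,c)=-\frac m2\ln(1-\rho^2)+\frac{2\rho\,g^Tc-\rho^2\|g\|_2^2-\rho^2\|c\|_2^2}{2(1-\rho^2)} .
$$

This kernel is symmetric and factorizes over orthogonal subspaces. For standard Gaussian $\xi$ and $\lambda\in[0,1]$, it satisfies

$$
\mathrm E\,K_\rho(\sqrt\lambda\,g+\sqrt{1-\lambda}\,\xi,c)=K_{\rho\sqrt\lambda}(g,c),\qquad 
\ln K_\rho(g,c)\ge-\rho(\|g\|_2^2+\|c\|_2^2)\ \text{ for }0\le\rho\le\tfrac12 .
\tag{D1}
$$

### D-I. The Instance

Draw independent standard Gaussian codewords $c_{l\omega}\in\mathbb R^d$, with *labels* $l\le n$ and indices $\omega\le M$. With probability $1-o(1)$, they have two properties.

- **(P1)** All codewords satisfy $|c^Tc'-d\,1\{c=c'\}|\le\delta d$.
- **(P2)** We have $M^{-1}\sum_\omega K_\alpha(a,V^Tc_{l\omega})\ge1-\delta$ for every label $l$, every matrix $V$ with at most $k$ orthonormal columns, and every $a$ with $\|a\|_2^2\le B$.

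Property (P1) follows from a union bound, because $\delta^2d$ has order $T^3$ while $\ln(nM)=\mathcal O(T^2)$.

In (P2), each summand has mean one and lies in $[0,\delta^{-k}e^{B/2}]\subseteq[0,e^B]$. By Hoeffding's inequality, the average at a fixed $(V,a)$ falls below $1-\delta/2$ with probability at most $\exp(-\delta^2e^B/2)$. Under (P1), the summands are $e^BT^{\mathcal O(1)}$-Lipschitz in $(V,a)$. A union bound over the labels and a net of cardinality $\exp(T^{\mathcal O(1)})$ proves (P2).

The signal consists of $x_1,\dots,x_{T+1}\in\mathbb R^n$ and $z_1,\dots,z_T\in\mathbb R^d$. Write $\mathbf e_l$ for the $l$th unit vector. Let $C$ be the intersection of $[0,2]^p$ with the convex hull of the points

$$
x_t=\mathbf e_{l_t},\qquad z_t=\mathbf 1-\sigma\alpha\,c_{l_{t+1}\omega_t},
\tag{D2}
$$

taken over all labels with $l_1=1$ and all indices. Let $y=2\cdot\mathbf 1\in\mathbb R^{dT}$ and $b=0$. Block $t$ of the mean is $(\mathbf 1\mathbf 1^T+\sigma G_t)x_t+z_t$, where $G_t\in\mathbb R^{d\times n}$.

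Set $j_1=1$, and draw labels $j_2,\dots,j_{T+1}$ and indices $\omega_1,\dots,\omega_T$ independently and uniformly. To *plant* block $t$ is to set column $j_t$ of $G_t$ equal to

$$\alpha c_t^\star+\delta\xi_t,\qquad c_t^\star=c_{j_{t+1}\omega_t},$$

with independent standard Gaussian $\xi_t$. Under the law $\mathrm P_s$, blocks $1,\dots,s$ are planted, and all other entries are independent standard Gaussians. The instance is drawn from $\mathrm P_T$.

### D-II. One Block per Query

Fix the method's random choices and a code satisfying (P1) and (P2). Extend the method arbitrarily to answers that no valid instance produces. Let $\eta_s$ be the total-variation distance between the laws, under $\mathrm P_{s-1}$ and $\mathrm P_s$, of the labels $(j_t)$ together with the first $s-1$ answers. Then $\eta_1=0$. We claim that

$$
\eta_s\le\eta_{s-1}+5\delta,\qquad2\le s\le T .
\tag{D3}
$$

Work under $\mathrm P_{s-1}$, and condition on the labels and on all blocks other than $G=G_s$. Write $\mathbf e=\mathbf e_{j_s}$ and $g=G\mathbf e$. Let $\Pi_q$ and $\Pi'_q$ project onto the spans of the vectors by which $G$ and $G^T$ have been multiplied in the first $q$ queries.

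Given the first $q$ answers, $(I-\Pi'_q)G(I-\Pi_q)$ is a standard Gaussian matrix on the corresponding subspaces, and the rest of $G$ is known. This follows by induction from the independence of orthogonal Gaussian components; see [20] for a similar use. Define

$$
\lambda=\|\Pi_{s-1}\mathbf e\|_2^2,\qquad m_q=(I-\Pi'_q)G\,\Pi_q\mathbf e .
$$

Orthonormalize the forward and back vectors as they arrive, obtaining new directions $u_q$ and $v_q$, and omit any that add nothing to the span. With sums over $q<s$, the variables

$$
Z=\sum_q\|(I-\Pi'_{q-1})Gu_q\|_2^2,\qquad Z'=\sum_q\big(v_q^T(g-m_{q-1})\big)^2
$$

have means at most $kd$ and $k$. The Cauchy–Schwarz inequality gives $\|m_q\|_2^2\le\lambda Z$ for $q<s$. Hence the matrix $V$ with columns $v_q$ satisfies $\|V^Tg\|_2^2\le2k\lambda Z+2Z'$. On the event

$$
\lambda\le\lambda_0,\qquad Z\le kd/\delta,\qquad Z'\le k/\delta,
\tag{D4}
$$

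we therefore have $\|V^Tg\|_2^2\le B$.

The likelihood ratio of $\mathrm P_s$ to $\mathrm P_{s-1}$ on the labels and matrices is $M^{-1}\sum_\omega K_\alpha(g,c_{j_{s+1}\omega})$. On the observed information, the ratio is the conditional mean of this expression. Given the answers, $V^Tg$ is known. The remaining part of $g$ is $m_{s-1}$ plus a Gaussian vector of variance $1-\lambda$ per coordinate. By (D1), the conditional mean of $K_\alpha(g,c)$ is

$$
K_\alpha(V^Tg,V^Tc)\,K_{\alpha\sqrt\lambda}\big(m_{s-1}/\sqrt\lambda,\ (I-\Pi'_{s-1})c\big).
$$

The second factor is taken on the orthogonal complement of the columns of $V$, and equals one if $\lambda=0$. On (D4), it is at least $\exp(-\sqrt{\lambda_0}\,(kd/\delta+2d))\ge1-\delta$. By (P2), the likelihood ratio of the observed information is at least $1-2\delta$ on (D4).

It remains to bound the probability that (D4) fails. The conditions on $Z$ and $Z'$ each fail with probability at most $\delta$. The projection $\Pi_{s-1}$ is determined by the first $s-2$ answers, which are independent of $j_s$ under $\mathrm P_{s-2}$. Under that law, $\mathrm E\,\lambda\le k/n$, so $\mathrm P_{s-2}(\lambda>\lambda_0)\le\delta$. It follows that $\mathrm P_{s-1}(\lambda>\lambda_0)\le\delta+\eta_{s-1}$. This proves (D3), and hence $\eta_T\le0.05$.

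We may assume that the output lies in $C$. Under $\mathrm P_{T-1}$, it is independent of $j_{T+1}$. Therefore

$$
\mathrm P_T\big(\hat x_{T+1}(j_{T+1})>0.1\big)\le10/n+0.05 .
\tag{D5}
$$

### D-III. The Objective Error

By Gaussian tail bounds, the following hold with probability $1-o(1)$ over the code and the instance:

- all entries of $G_t$, $c_t^\star$, and $\xi_t$ have magnitude at most $1/\sigma$;
- $\|\xi_t\|_2^2\le2d$;
- $|g^Tc_t^\star|\le\delta d$ whenever $g$ is $\xi_t$ or an unplanted column of $G_t$.

Then $\Phi$ has entries in $[0,2]$, and the point (D2) with the true labels and indices lies in $C$. The instance is thus valid. The residual of this point in block $t$ is $\sigma\delta\xi_t$, so (3) gives

$$\min f\le\sigma^2\delta^2dT=\frac{\sigma^2d}{10^4\,T}.$$

The residual of the output in block $t$ is $\epsilon_t=\sigma(G_t\hat x_t-\alpha\bar c_t)$. Here $\bar c_t$ is a convex combination of codewords in which label $l$ has total weight $\hat x_{t+1}(l)$. By (P1) and the bounds above,

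$$
\frac{\epsilon_t^Tc_t^\star}{\sigma d}\ge\alpha\big[\hat x_t(j_t)-\hat x_{t+1}(j_{t+1})\big]-3\delta .
$$

Since $\hat x_1(j_1)=1$, the right-hand sides sum to at least $1/2$ outside the event in (D5). The Cauchy–Schwarz inequality then gives $\sum_t\|\epsilon_t\|_2^2\ge\sigma^2d/(8T)$. All means are at most $4$, so (3) yields $f(\hat x)\ge\sigma^2d/(64T)$. As $Y=2dT$,

$$
f(\hat x)-\min f\ge\frac{\sigma^2Y}{200\,T^2},
$$

and $\sigma^2$ has order $1/\ln k$. The instance is valid and this bound holds with joint probability at least $0.95-o(1)\ge0.9$. Averaging gives one valid instance on which the bound holds with probability at least $0.9$ over the method's random choices. ∎

## References

[1] R. Gu and A. Dogandžić, "Projected Nesterov's proximal-gradient algorithm for sparse signal reconstruction with a convex constraint," arXiv:1502.02613.

[2] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Sov. Math. Dokl.*, vol. 27, 1983.

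[3] Z. T. Harmany, R. F. Marcia, and R. M. Willett, "This is SPIRAL-TAP: Sparse Poisson intensity reconstruction algorithms—theory and practice," *IEEE Trans. Image Process.*, vol. 21, 2012.

[4] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, 2017.

[5] F. Hanzely, P. Richtárik, and L. Xiao, "Accelerated Bregman proximal gradient methods for relatively smooth convex optimization," *Comput. Optim. Appl.*, vol. 79, 2021.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, vol. 194, 2022.

[7] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imag.*, vol. 1, 1982.

[8] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, Suppl. 1, 1984.

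[9] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," *Oper. Res. Lett.*, vol. 51, 2023.

[10] T. Modrzyk, E. Bretin, and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

[11] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," in *Proc. COLT*, 2025.

[12] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[13] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.

[14] P. Indyk and D. Woodruff, "Optimal approximations of the frequency moments of data streams," in *Proc. STOC*, 2005.

[15] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, 2005.

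[16] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

[17] P. Tseng, "Approximation accuracy, gradient methods, and error bound for structured convex optimization," *Math. Program.*, vol. 125, 2010.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[20] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.
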